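# SHORT PROOFS FOR IDEAL DENOISING WITH NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averkamp and Houdré found the best soft threshold, relative to the ideal risk, for identically distributed symmetric noise of finite variance. They also bounded from below the performance of all estimators in two iid models: noise with a continuous, even, strictly unimodal positive density, added directly to the coefficients, and noise with a sufficiently regular compactly supported density, seen through a periodic wavelet transform. We give short proofs of these three theorems, under weaker hypotheses. Both lower bounds follow from one lemma, and Markov's inequality replaces the asymptotic expansion of likelihood ratios.

*Key words:* Wavelets, Soft thresholding, Ideal risk, Minimax. *AMS Classification:* 62G07, 62C20.

## 1 Introduction

When a signal has few large coefficients in an orthonormal basis, an observer who knew their positions could discard most of the noise. The ideal approach to denoising asks how much is lost by not knowing them.

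Let $X=s+e\in\mathbb R^n$ be observed, where the $e_i$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$. Let $W_n$ be an orthogonal matrix with rows $w_j$, and put $\theta=W_ns$ and $z=W_ne$. Thus
$$X=\sum_j\theta_jw_j+e,\qquad Y:=W_nX=\theta+z .$$
The benchmark, and the best ratio of risk to benchmark among all estimators, are
$$B_n(\theta,\sigma^2):=\sigma^2+\sum_{j=1}^n\min(\theta_j^2,\sigma^2),\qquad
R_n:=\inf_{\widehat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\widehat\theta-\theta\|^2}{B_n(\theta,\sigma^2)} .$$
Soft thresholding applies $T^S_\lambda(x)=(|x|-\lambda)_+\operatorname{sgn}(x)$, $\lambda\ge0$, to each $Y_j$.

For normal noise, Donoho and Johnstone [5] showed that $R_n\sim2\log n$ and that soft thresholding attains this ratio. Averkamp and Houdré [1] took the theory beyond the normal case. (Their theorems are numbered here as in the preprint of December 1999.) Their main result has an upper and a lower side. Theorem 2.1 of [1] gives the exact ratio for soft thresholding. Theorems 3.4 and 5.1 of [1] bound $R_n$ from below, for densities $e^{-h}$ and for very smooth densities with compact support respectively. The last has by far the longest proof, which develops a uniform form of local asymptotic normality and then uses a uniform central limit theorem. We know of no later proof of these non-Gaussian results, and we prove all three below without using any statement of [1].

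Several ingredients are borrowed.

* The comparison of $\theta=0$ with $\theta=\infty$, the risk bound (2.3) and the sparse product prior come from [5] and [1]; see also [9].
* Revealing all the coefficients but one is used in [1], and also in [10, Lemma 2].
* The resulting two-point bound is a truncated relative of the constrained risk inequality of Brown and Low [2]; see [6] for a proof of that inequality by Cauchy–Schwarz.
* Square roots of likelihood ratios are Le Cam's tool (see [11]) and appear in [1]. Truncated moments of likelihood ratios are standard in minimax testing [8].
* The iteration in Lemma 4.1 is a usual argument for subdivision schemes [3].

The proofs become short mainly for two reasons. Averaging the risk and the benchmark separately removes the need to control the number of large coefficients. After that, only a one-sided bound on a likelihood ratio is required, and its limiting law plays no role.

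Section 2 computes the ratio for soft thresholding. Section 3 contains the lemma behind the lower bounds and applies it to densities $e^{-h}$. Section 4 treats smooth densities with compact support.

## 2 The ideal benchmark

Neither symmetry nor independence is needed in this section. For a symmetric law, (2.1) is equation (2.2) of [1], and the following is Theorem 2.1 there.

**Theorem 2.1** *Let $Y_i=\theta_i+z_i$, $i=1,\dots,n$, $n\ge4$, where the $z_i$ are identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Put $r(\lambda):=E(|z_1|-\lambda)_+^2$. Then*
$$(n+1)\,r(\lambda)=\lambda^2+\sigma^2 \tag{2.1}$$
*has exactly one positive solution $\lambda_n$, and*
$$\sup_\theta\frac{E\|T^S_{\lambda_n}(Y)-\theta\|^2}{B_n(\theta,\sigma^2)}
=\inf_{\lambda\ge0}\sup_\theta\frac{E\|T^S_\lambda(Y)-\theta\|^2}{B_n(\theta,\sigma^2)}
=\frac{n(\lambda_n^2+\sigma^2)}{(n+1)\sigma^2}=:\Lambda_n .$$

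**Proof:** The left side of (2.1) is continuous, non-increasing and equal to $(n+1)\sigma^2$ at $0$. The right side increases strictly from $\sigma^2$ to $\infty$. This gives $\lambda_n$, and also $\Lambda_n=nr(\lambda_n)/\sigma^2$.

We have $\Lambda_n\ge1$. Otherwise both $\lambda_n^2$ and $r(\lambda_n)$ would be less than $\sigma^2/n$. Since $|z_1|\le\lambda_n+(|z_1|-\lambda_n)_+$, the triangle inequality in $L^2$ would give $\sigma<2\sigma/\sqrt n$, that is, $n<4$.

Let $t\ge0$. The error $\Delta:=T^S_\lambda(t+z_1)-t$ is the median of $z_1-\lambda$, $-t$ and $z_1+\lambda$. It therefore lies between $-t$ and any point of $[z_1-\lambda,z_1+\lambda]$, in particular $T^S_\lambda(z_1)$. It also satisfies $z_1-\lambda\le\Delta\le(z_1-\lambda)_+$. Hence
$$\Delta^2\le\min\big(t^2+(|z_1|-\lambda)_+^2,\ (z_1-\lambda)^2\big). \tag{2.2}$$
Taking expectations, and changing signs when $t<0$, we get for every real $t$
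$$E\Delta^2\le\min\big(t^2+r(\lambda),\ \sigma^2+\lambda^2\big). \tag{2.3}$$
For $\lambda=\lambda_n$ the right side is
$$\Lambda_n\sigma^2/n+\min(t^2,\Lambda_n\sigma^2)\le\Lambda_n\big(\sigma^2/n+\min(t^2,\sigma^2)\big).$$
Summing over the coordinates shows that the ratio for $\lambda_n$ is at most $\Lambda_n$.

Conversely, if $\lambda\le\lambda_n$, the ratio at $\theta=0$ is $nr(\lambda)/\sigma^2\ge\Lambda_n$. If $\lambda\ge\lambda_n$, take $\theta=(t,\dots,t)$ and let $t\to\infty$. Then $\Delta\to z_1-\lambda$, with domination given by (2.2), so the ratio tends to $n(\sigma^2+\lambda^2)/((n+1)\sigma^2)\ge\Lambda_n$. $\square$

## 3 Near minimaxity

We return to the model of the introduction and assume that $e_1$ has a density $f$. Write $p(x)=\prod_if(x_i)$. The next lemma says that if a coefficient of size $a$ can sit in any of $M$ places, and produces a likelihood ratio much smaller than $M$, then every estimator pays $a^2$ for it.

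**Lemma 3.1** *For each $n$, let $J$ be a set of $M$ row indices, let $a>0$ and $T\ge1$, and let $A\ge a$ be a bounded random variable independent of $e$. Let $q_j$ be the density of $e+Aw_j$. If, as $n\to\infty$,*
$$\frac TM\to0\quad\text{and}\quad\alpha:=\min_{j\in J}P\big(q_j(e+Aw_j)\le T\,p(e+Aw_j)\big)\to1,$$
*then $\liminf_n\sigma^2R_n/a^2\ge1$.*

**Proof:** Put $\varepsilon:=(MT)^{-1/2}$ and $\kappa:=\varepsilon T/(1-\varepsilon)$. Then $\varepsilon\to0$, $\kappa\to0$ and $M\varepsilon\to\infty$. Draw the $\theta_j$, $j\in J$, independently of each other and of $e$, each being a copy of $A$ with probability $\varepsilon$ and $0$ otherwise. Set the other coordinates to $0$. An estimator whose worst ratio is $\rho$ then satisfies
$$E\|\widehat\theta-\theta\|^2\le\rho\,EB_n(\theta,\sigma^2)\le\rho\,\sigma^2(1+M\varepsilon). \tag{3.1}$$

Fix $j\in J$ and condition on all $\theta_k$, $k\ne j$. Then $\widehat\theta_j=d(e+\theta_jw_j)$ for some function $d$. Since $(d-A)^2\ge(a-d)_+^2$, the conditional mean of $(\widehat\theta_j-\theta_j)^2$ is at least
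$$\int\Big((1-\varepsilon)\,d^2p+\varepsilon\,(a-d)_+^2\,q_j\Big)
\ \ge\ \varepsilon\int_{\{q_j\le Tp\}}\Big(\frac{d^2}\kappa+(a-d)_+^2\Big)q_j
\ \ge\ \frac{\varepsilon\alpha a^2}{1+\kappa}.$$
The last step is the Cauchy–Schwarz inequality applied to $a\le|d|+(a-d)_+$. Summing over $J$ and comparing with (3.1) yields
$$\frac{\sigma^2R_n}{a^2}\ge\frac\alpha{1+\kappa}\cdot\frac{M\varepsilon}{1+M\varepsilon}\longrightarrow1. \qquad\square$$

For $W_n$ the identity and $N=1$, the next result is Theorem 3.4 of [1], without the growth condition on $h^{-1}$ imposed there.

**Theorem 3.2** *Let $f=e^{-h}$ have variance $\sigma^2<\infty$, where $h:\mathbb R\to\mathbb R$ is even, continuous and strictly increasing on $[0,\infty)$. Let $N$ be fixed, and let at least $n/2$ rows of $W_n$ have at most $N$ non-zero entries each. Then*
$$\liminf_{n\to\infty}\frac{\sigma^2R_n}{\big(h^{-1}(N^{-1}\log n)\big)^2}\ge1 .$$

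**Proof:** Put $b:=h^{-1}(N^{-1}\log n)$, so that $b\to\infty$ and $f\ge n^{-1/N}$ on $[-b,b]$. Fix $0<\delta<1/2$, put $a:=(1-2\delta)b$, and let $A$ be uniform on $[a,a+\delta b]$.

Let $w$ be one of the rows in the statement, and let $F$ be a set of $N$ indices containing its support. If $|x_i|\le b$ for all $i\in F$, the density $q$ of $e+Aw$ satisfies
$$\frac{q(x)}{p(x)}=\frac1{\delta b}\int_a^{a+\delta b}\prod_{i\in F}\frac{f(x_i-tw_i)}{f(x_i)}\,dt\le\frac{n\sqrt N f(0)^{N-1}}{\delta b}=o(n).$$
Indeed, the denominators have product at least $1/n$. Some entry has $|w_i|\ge N^{-1/2}$, so the corresponding numerator has integral at most $\sqrt N$, and each other numerator is at most $f(0)$.

The point $x=e+Aw$ meets the condition as soon as $|e_i|\le\delta b$ for all $i\in F$. This has probability $P(|e_1|\le\delta b)^N\to1$. Lemma 3.1 thus applies with $M\ge n/2$ and $T=o(n)$. Now let $\delta\to0$. $\square$

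The asymptotic optimality of soft thresholding follows, together with Theorem 3.1 of [1].

**Corollary 3.3** *Let $f$ be as in Theorem 3.2, let $W_n$ be the identity, and let $\liminf_{x\to\infty}h(cx)/h(x)>1$ for every $c>1$. Then, with $b:=h^{-1}(\log n)$,*
$$\lambda_n\sim b\quad\text{and}\quad R_n\sim\Lambda_n\sim b^2/\sigma^2 .$$

**Proof:** We know that $(1-o(1))b^2/\sigma^2\le R_n\le\Lambda_n\le1+\lambda_n^2/\sigma^2$. So it suffices to show, for each $c>1$, that eventually $\lambda_n\le cb$.

Choose $\eta\in(0,1)$ with $h(x)\le(1-\eta)h(cx)$ for large $x$. By iteration, $h$ grows at least like a positive power of $x$. For large $n$ and $x\ge cb$ we have $h(x)\ge\log n+\eta h(x)$, whence
$$(n+1)\,r(cb)\le4\int_{cb}^\infty x^2e^{-\eta h(x)}\,dx\to0 .$$
At $\lambda=cb$ the left side of (2.1) is thus eventually smaller than the right side. $\square$

**Remark 3.4** The $n/2$ finest rows of a periodic wavelet transform with filter length $N$ satisfy the hypothesis of Theorem 3.2. This gives the conclusion of Theorem 3.7 of [1], $\liminf R_n/(h^{-1}(\log n))^2>0$, whenever $h^{-1}(Nx)=O(h^{-1}(x))$. The last line of the proof in the preprint needs this property too. The hypothesis printed there is the analogous one for $h$, which does not imply it (take $h(x)=\text{const}+4\log(1+|x|)$). We do not prove that theorem under the printed hypothesis alone.

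## 4 Smooth densities with compact support

Now $n=2^m$, and $W_n$ is the periodic wavelet transform of a fixed orthonormal multiresolution analysis whose scaling function $\phi$ is supported in $[0,N-1]$ (see [4]). Thus $\phi_{j,k}=\sum_ic_{i-2k}\phi_{j+1,i}$ for a finite filter $(c_i)$. The $2^j$ rows at level $j<m$ are the coordinates of the periodized wavelets $\psi_{j,k}$ in the basis of the periodized $\phi_{m,i}$.

All we need about the transform is that its coarse rows have small entries. No regularity of the wavelet is required.

**Lemma 4.1** *There are $C,\gamma>0$, depending only on $\phi$, such that every row $w$ at level $j$ satisfies $\|w\|_\infty\le C2^{-\gamma(m-j)}$.*

**Proof:** Let $(Sx)_i:=\sum_kc_{i-2k}x_k$ act on $\ell^\infty(\mathbb Z)$, so that $(S^\ell x)_i=\sum_k\langle\phi_{0,k},\phi_{\ell,i}\rangle x_k$. At most $2N$ terms of this sum are non-zero, and $\phi_{\ell,i}$ is supported in an interval of length $N2^{-\ell}$. By Cauchy–Schwarz,
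$$\|S^\ell\|\le2N\sup_y\Big(\int_y^{y+N2^{-\ell}}\phi^2\Big)^{1/2}\underset{\ell\to\infty}{\longrightarrow}0 .$$
Some power of $S$ therefore has norm at most $1/2$, and so $\|S^\ell\|$ decays geometrically. Finally $w$, extended periodically, equals $S^{m-j-1}g$, where $g$ is the periodic sequence of coordinates of the same wavelet at level $j+1$. One period of $g$ is a unit vector, so $\|g\|_\infty\le1$. $\square$

**Theorem 4.2** *Let $W_n$ be as above, and let the density $f$ have compact support. Assume that $u:=\sqrt f$ is Lipschitz on $\mathbb R$ and that $\int_{\{u>0\}}u^{-\beta}<\infty$ for some $\beta>0$. Let $I:=4\int(u')^2$ be the Fisher information. Then*
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac1{9I\sigma^2}>0 .$$

This contains Theorem 5.1 of [1]. There $f$ is unimodal with support $[x_0,x_1]$, $\sqrt f\in C^2([x_0,x_1])$, and $f\in C^k([x_0,x_1])$ vanishes to order exactly $k\ge2$ at both ends. Then $u$ is Lipschitz on $\mathbb R$, and $f(x)\ge c\min(x-x_0,x_1-x)^k$ on the support for some $c>0$. Hence any $\beta<2/k$ will do.

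**Proof:** We apply Lemma 3.1 to the $M\ge\sqrt{n/2}$ rows at level $\lfloor m/2\rfloor$, with
$$A=a:=\Big(\frac{\log n}{9I}\Big)^{1/2},\qquad T:=n^{1/3}.$$
Let $w$ be such a row and put $t_i:=aw_i$, so that $\sum_it_i^2=a^2$. The likelihood ratio in the lemma is
$$L:=\frac{p(e)}{p(e+aw)}=\prod_i(1+V_i)^{-2},\qquad V_i:=\frac{u(e_i+t_i)}{u(e_i)}-1 .$$
The $V_i$ are independent. We must show that $P(L>T)\to0$, uniformly in $w$.

Put $H_i^2:=\int(u(x+t_i)-u(x))^2dx$. Then
$$EV_i=\int u(x+t_i)u(x)\,dx-1=-\frac{H_i^2}2,\qquad EV_i^2\le H_i^2\le\frac{It_i^2}4, \tag{4.1}$$
the last inequality being Cauchy–Schwarz for $u(x+t_i)-u(x)=\int_0^{t_i}u'(x+y)\,dy$.

Let $G$ be the event that $V_i\ge-1/2$ for all $i$, and let $K$ be the Lipschitz constant of $u$. Since $|V_i|\le K|t_i|/u(e_i)$,
$$P(G^c)\le\sum_iE|2V_i|^{2+\beta}\le(2Ka)^{2+\beta}\,\|w\|_\infty^\beta\int_{\{u>0\}}u^{-\beta}. \tag{4.2}$$
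This tends to $0$, because $a^2=O(\log n)$ while $\|w\|_\infty=O(n^{-\gamma/2})$ by Lemma 4.1.

For $v\ge-1/2$,
$$\frac1{(1+v)^2}=1-2v+v^2\Big(\frac2{1+v}+\frac1{(1+v)^2}\Big)\le1-2v+8v^2,$$
and the right side is positive for every real $v$. By independence and (4.1),
$$E\,L\mathbf 1_G\le\prod_iE(1-2V_i+8V_i^2)\le\prod_i(1+9H_i^2)\le e^{9Ia^2/4}=n^{1/4}.$$
Markov's inequality now gives $P(L>T)\le P(G^c)+n^{-1/12}\to0$. $\square$

**Remark 4.3** Under the same hypotheses, the constant improves to $2/(I\sigma^2)$ if Chebyshev's inequality replaces Markov's. Fix $0<\delta<1/4$. Use the level $\lfloor(1-\delta)m\rfloor$, take $T=n^{1-2\delta}$, and define $a$ by $(1+\delta)Ia^2/2=(1-3\delta)\log n$. As in (4.2), $\max_i|V_i|\le\delta$ with probability tending to one. On this event,
$$\log L\le\sum_iZ_i,\qquad Z_i:=-2V_i+(1+2\delta)\min(V_i^2,|V_i|).$$
By (4.1) and $|Z_i|\le4|V_i|$, the sum has mean at most $(1-3\delta)\log n$ and variance at most $4Ia^2=O(\log n)$. Hence $P(L>T)\to0$. Apply Lemma 3.1 and let $\delta\to0$.

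**Remark 4.4** The order $\log n$ in Theorem 4.2 is attained by soft thresholding. If $|e_i|\le D$, Hoeffding's inequality [7] gives $P(|z_j|>x)\le2e^{-x^2/(2D^2)}$. For $\lambda=D\sqrt{2\log n}$ it follows that $E(|z_j|-\lambda)_+^2\le4D^2/n$. Applying (2.3) to each $z_j$ then bounds the ratio by $\max(4D^2,\sigma^2+\lambda^2)/\sigma^2=O(\log n)$.

## 5 Concluding remarks

For Theorem 2.1 the gain over [1] is modest. The pointwise bound (2.2) replaces the study of the monotonicity of the risk, and the triangle inequality explains the condition $n\ge4$.

The gain is larger for the lower bounds. No Bayes estimator is computed, and no concentration inequality, likelihood expansion or central limit theorem is used. Spreading the amplitude $A$ over an interval removes the growth condition in Theorem 3.2. Lemma 4.1 removes the Hölder regularity of the wavelet on which the proof in [1] relies.

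We have not revisited the other results of [1]: Theorem 2.5 on non-identically distributed noise, Theorem 2.6 on normal mixtures, Theorem 4.1 on soft thresholding under general bounded noise, and Theorem 6.1 on coefficient dependent thresholds.
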